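\documentclass{article}
\usepackage[margin=1.4in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{example}[lemma]{Example}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\title{A Note on Price Imbalances and Equilibrium Fees for Competing Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the fee game of Fritsch and Wattenhofer, all liquidity pools quote the same price before each trade, on the grounds that the differences sustained by fees average out. We ask whether they do. We consider pools with linear price impact (constant product pools to first order), no outside market, and independent symmetric orders of finite variance. We show that the long-run game is exactly the balanced game for a different trade size distribution, which always has infinite variance.
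For a fixed trade size, the balanced equilibrium of two pools nevertheless survives if and only if the larger pool holds at most $(2+3\sqrt2)/7\approx 89\%$ of the liquidity. For trade sizes with increasing mean excess, there is no pure equilibrium once the cap on fees is large, whatever the number and the sizes of the competing pools. In this case, as the cap grows, $n$ equal pools earn $n/(n-1)$ times their impermanent loss in every symmetric mixed equilibrium.
\end{abstract}

\section{Introduction}
A pair of tokens can usually be traded in several constant function market makers (CFMMs) at once, and aggregators split each order among them. The pools therefore compete through their fees. Fritsch and Wattenhofer \cite{FW} modeled this competition as a game and proved that, for constant product pools and a single trade size, it has a pure Nash equilibrium with positive fees.

Their pools are \emph{balanced}: before every trade, they all quote the same price. But pools with different fees do not stay balanced. An order moves the price of a cheap pool further than that of an expensive one, and the fees prevent arbitrage from closing the gap. In \cite{FW} these gaps are set aside because buy and sell orders should cancel their effect. Yet the gaps are as large as the fee differences that drive the game. Do they really average out?

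We answer this question by letting each trade start where the previous one ended. Throughout, price impact is linear, there is no outside market, and orders are independent, identically distributed and symmetric with finite variance.

Our first result is that the imbalances can be accounted for exactly. The game with imbalances is the balanced game with the trade size replaced by an \emph{effective trade size}, whose distribution does not depend on the pools or their fees. It has the same mean as the true trade size but always has infinite variance. As a consequence, a pool holding a share $a$ of the liquidity can secure almost $1/(1-a)$ times its impermanent loss by charging a high fee, whatever its competitors do.

Whether this option upsets the equilibrium depends on the trade sizes. For a fixed size, we determine exactly when the balanced equilibrium survives. It always does if no pool holds more than $82\%$ of the liquidity. For equal pools, the fee computed from the average trade size is an equilibrium if sizes are no more variable than exponential ones in the convex order. It is not if their standard deviation exceeds their mean.

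Our main result concerns sizes whose mean excess is nondecreasing and not constant, such as Pareto (Lomax) sizes or proper mixtures of exponentials. Here no market with two or more pools has a pure equilibrium once the cap on fees is large enough. Mixed equilibria exist for every finite cap, and in each of them some pool earns less than $1/(1-a)$ times its impermanent loss. For large caps, this determines the revenue in all symmetric equilibria of equal pools. It also lets us show that, in a suitable limit of many small pools, total fees equal total impermanent loss in every equilibrium. So liquidity providers break even although liquidity is fixed and impermanent loss plays no part in their utility.

\section{Related Work}
The closest work is \cite{FW}, which also proposes to estimate equilibrium fees from the average trade size. To first order, its game is a game of price competition with linear congestion \cite{AO}. Competition in take rates between two pools with equal fees is studied in \cite{FKW}. Baggiani, Herdegen and S\'anchez-Betancourt \cite{BHS} do let the prices of competing pools drift apart. They model order flow by exponential arrival intensities and find approximate equilibria in dynamic fees. Ghasemlu \cite{Gh} splits the flow among identical pools by an attractiveness rule, and Campbell et al.\ \cite{CBMN} optimize the fee of one pool next to a centralized exchange. We keep the static fees and the optimal routing of \cite{FW}. We know of no earlier analysis of that game with persistent imbalances.

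A single pool that is arbitraged against an exogenous price is well understood, see \cite{MMR}. Jin et al.\ \cite{JCQ} express its volume as a truncated variation \cite{LM} and show that, for continuous prices, small fees just offset the loss to arbitrageurs. Observation \ref{obs:guarantee} rests on the same effect. The new points here are that the competitors set the price, and that equilibrium gives a matching upper bound.

Several of our tools come from other areas. The price of a pool is a play operator in the theory of hysteresis, and Lemma \ref{lem:follow} is a form of the known composition rule for such operators \cite{BS}. The function $V$ below is the loss rate of a random walk with two reflecting barriers, see \cite{AAGP}. The minimization problem that characterizes it also describes optimal execution under transient price impact, where the two explicit minimizers we use are known \cite{GSS,OW}. Our key inequality combines Kaluza's argument for log-convex sequences \cite{Ka} with the Schur algorithm \cite{Si}. Finally, bounding profits at the top of the support of a mixed equilibrium is a classical idea in price competition \cite{Va}.

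\section{Model}
A constant product pool with initial reserves $(A_i,A_i)$ that has sold a net amount $z$ of the first token quotes the price
\[
\frac{A_i^2}{(A_i-z)^2}=1+\frac{2z}{A_i}+O\left(\frac{z^2}{A_i^2}\right).
\]
A fee $s_i$ changes the price for buyers and sellers by $\pm s_i$, up to terms of second order. We keep only the first-order terms, and all our results are about the resulting linear model. It describes periods with many trades during which the price moves little.

Thus pool $i$ has a \emph{depth} $L_i=A_i/2$, a fee $s_i$, and a price $y_i$, measured as the deviation from the initial price. Buying an amount $x$ from it, where $x<0$ means selling, raises $y_i$ by $x/L_i$ and incurs the fee $s_i|x|$. There are $n\geq2$ pools. We write
\[
L=\sum_j L_j,\qquad L_{-i}=L-L_i,\qquad a_i=\frac{L_i}{L},\qquad b_i=\sum_{j\neq i}L_js_j .
\]

\begin{definition}[Optimal Trade]
An order of signed size $\xi$ is split so as to
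\[
\text{minimize}\quad \sum_i\Big(y_ix_i+\frac{x_i^2}{2L_i}+s_i|x_i|\Big)\qquad\text{subject to}\quad\sum_ix_i=\xi .
\]
\end{definition}

The $x_i$ may have either sign, so no arbitrage between the pools is left after a trade. The problem is strictly convex. If $p$ is a Lagrange multiplier, the optimality conditions say that each $y_i$ moves to the nearest point of $[p-s_i,p+s_i]$.

In particular, suppose that all prices are $0$ and $\xi=t>0$. With
\[
Q(p)=\sum_jL_j(p-s_j)_+,
\]
the multiplier solves $Q(p)=t$, and pool $i$ receives the \emph{balanced volume}
\begin{equation}\label{eq:x}
x_i(t)=L_i\int_{s_i}^\infty \mathbf 1\{Q(p)<t\}\,dp
=L_i\Big(\min_{F\neq\emptyset}\frac{t+\sum_{j\in F}L_js_j}{\sum_{j\in F}L_j}-s_i\Big)_+ ,
\end{equation}
where $F$ ranges over sets of pools. This volume is continuous in the fees, nonincreasing in $s_i$, and concave in $t$ for $t\geq Q(s_i)$. If $t>Q(\max_js_j)$, then all pools are used and
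\begin{equation}\label{eq:affine}
x_i(t)=a_i(t+b_i-L_{-i}s_i).
\end{equation}

The orders $\xi_1,\xi_2,\ldots$ are independent and have a common symmetric distribution. Their size $T=|\xi_1|$ is positive, with $m=\E T$ and $\sigma^2=\E T^2<\infty$. In the \emph{balanced game} of \cite{FW}, the utility of pool $i$ is $s_i\E x_i(T)$. In our game the prices start at $0$ and are never reset. The utility is the long-run fee revenue per trade,
\[
u_i(s)=\lim_{N\to\infty}\frac1N\,\E\sum_{k=1}^N s_iL_i\,|y_i(k)-y_i(k-1)| ,
\]
where $y_i(k)$ is the price after the $k$-th trade. We will see that the limit exists.

Each pool chooses its fee once, from $[0,S]$. We also allow the cap $S=\infty$, meaning that any finite fee may be chosen. Fees enter the game on the scale $m/L$ of the price impact of one trade, so a large cap only has to be large on this scale.

\section{Effective Trade Size}
We begin with the two pools that serve as the running example of \cite{FW}.

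\begin{example}\label{ex}
Two pools have depths 500,000 and 1,000,000 and charge $0.1\%$ and $0.3\%$. Every order has size 1,000.
\end{example}

Here $Q(s_2)=1000$, so pool 2 receives nothing in the balanced game. But one purchase raises the price of pool 1 by $0.2\%$, and a second purchase is then shared by both pools. To find the long-run volumes, we have to account for price movements of every length.

Let $X(0)=0,X(1),\ldots$ be a real sequence and let $q\geq0$. The \emph{$q$-follower} of $X$ is the sequence $Z$ with $Z(0)=0$ in which $Z(k)$ is the point of $[X(k)-q,X(k)+q]$ nearest to $Z(k-1)$. Equivalently, $|X-Z|\leq q$ at all times, $X-Z=q$ after each upward step of $Z$, and $X-Z=-q$ after each downward step. We write $\|Z\|_N=\sum_{k=1}^N|Z(k)-Z(k-1)|$.

From now on, $X(k)=\xi_1+\dots+\xi_k$ and $Z^q$ is its $q$-follower. Let $p(k)$ be a multiplier of the $k$-th trade, let $p(0)=0$, and let $y^r$ be the $r$-follower of $p$. Then $y_i=y^{s_i}$ and $X=\sum_jL_jy^{s_j}$.

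\begin{lemma}\label{lem:follow}
For every sequence of orders and all $r\geq0$ and $N\geq 1$,
\[
\sum_jL_j\big\|y^{\max(r,s_j)}\big\|_N=\big\|Z^{Q(r)}\big\|_N .
\]
\end{lemma}

\begin{proof}
The value $y^r(k)$ is the median of $y^r(k-1)$, $p(k)-r$ and $p(k)+r$. By induction, $|y^r-y^{r'}|\leq|r-r'|$ at all times. Put $Z=\sum_jL_jy^{\max(r,s_j)}$. Then
\[
X-Z=\sum_{j:\,s_j<r}L_j(y^{s_j}-y^r)\in[-Q(r),Q(r)].
\]
If $Z$ moves up at time $k$, then so does some $y^{r'}$ with $r'\geq r$, and hence $y^{r'}(k)=p(k)-r'$. For $r''\leq r'$ we obtain
\[
p(k)-r''\leq y^{r''}(k)\leq y^{r'}(k)+r'-r''=p(k)-r''.
\]
Therefore $X(k)-Z(k)=Q(r)$. Downward steps are symmetric, so $Z=Z^{Q(r)}$. Finally, a follower of $p$ can only move in the direction in which $p$ moves. So there is no cancellation between the steps of the summands of $Z$.
\end{proof}

It remains to understand a single follower of the order flow. Let $G(x)=\E(T-|x|)_+$. The \emph{potential} of a finite signed measure $\nu$ is the function $y\mapsto\int G(x-y)\,\nu(dx)$, and its \emph{energy} is
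\begin{equation}\label{eq:energy}
I(\nu)=\iint G(x-y)\,\nu(dx)\nu(dy)=\E\int\nu([z-T,z])^2\,dz\geq0 .
\end{equation}
The second equality holds because $(T-|x-y|)_+$ is the length of $[x,x+T]\cap[y,y+T]$.

\begin{lemma}\label{lem:V}
The limit $V(q)=\lim_N\E\|Z^q\|_N/N$ exists and has the following properties.
\begin{enumerate}
\item[(a)] It is the least energy of a signed measure of mass $1$ on $[-q,q]$. There is a probability measure on $[-q,q]$ whose potential is constant on this interval. For any such measure, both the constant and the energy equal $V(q)$.
\item[(b)] $V$ is convex, $V(0)=m$, $V'(0+)=-1$, and for $q>0$
\begin{equation}\label{eq:bounds}
\E\frac{T^2}{2q+T}\leq V(q)\leq\frac{\sigma^2}{2q}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $J=[-q,q]$. Suppose a probability measure $\pi$ on $J$ has constant potential $v$ on $J$. Then $I(\pi)=v$, and $I(\nu)=v+I(\nu-\pi)\geq v$ for every $\nu$ of mass $1$ on $J$. So $v$ is the least energy.

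The process $W=X-Z^q$ is a Markov chain on $J$. From $w$ it moves to the point of $J$ nearest to $w+\xi$, while $Z^q$ moves by the distance $\operatorname{dist}(w+\xi,J)$. Let $\pi$ be any stationary distribution, let $W\sim\pi$, and let $W'$ be the next state. For $y\in J$,
\[
|W+\xi-y|=|W'-y|+\operatorname{dist}(W+\xi,J).
\]
By symmetry, $\E|x+\xi|=\E\max(|x|,T)=|x|+G(x)$. Taking expectations and using stationarity gives
\[
\E\,G(W-y)=\E\operatorname{dist}(W+\xi,J)\qquad\text{for all }y\in J.
\]
So $\pi$ has constant potential, and the expected step of $Z^q$ under $\pi$ is the least energy. The state space is compact and the transitions are continuous in $w$. Hence the averaged distributions of $W(0),\ldots,W(N-1)$ have weak limit points, and all of these are stationary. Since $w\mapsto\E\operatorname{dist}(w+\xi,J)$ is continuous, $\E\|Z^q\|_N/N$ converges to the least energy.

(b) Write $Z=Z^q$, and let $Y$ be any sequence with $Y(0)=0$ and $|Y-X|\leq q$. The point $Z(k)$ lies between $Z(k-1)$ and $Y(k)$. Therefore
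\[
|Z(k)-Z(k-1)|+|Y(k)-Z(k)|\leq|Y(k)-Y(k-1)|+|Y(k-1)-Z(k-1)|.
\]
Summing shows that $Z$ minimizes $\|Y\|_N$ among these sequences. The minimum is convex in $q$, and so is $V$.

Clearly $V(0)=G(0)=m$. Two independent, identically distributed points of $J$ have expected distance at most $q$, and $G(x)\geq m-|x|$. Thus $V(q)\geq m-q$. Placing mass $1/2$ at each of $\pm q$ gives $V(q)\leq(m+G(2q))/2=m-q+o(q)$, as $T>0$.

Integrating the constant potential over $J$ gives $2qV(q)\leq\int_{\mathbb R}G=\sigma^2$. For the lower bound, the function $z\mapsto\pi([z-T,z])$ has integral $T$ and vanishes outside an interval of length $2q+T$. Now apply the Cauchy--Schwarz inequality in \eqref{eq:energy}.
\end{proof}

By (b), the function $H(q)=-V'(q+)$ is right-continuous and decreases from $1$ to $0$. We define the \emph{effective trade size} $R>0$ by $\Prob(R>q)=H(q)$. Then $\E(R-q)_+=V(q)$. In particular $\E R=m$, while $\E R^2=2\int_0^\infty V=\infty$ by \eqref{eq:bounds}.

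\begin{theorem}\label{thm:reduction}
For all depths and fees, the game with imbalances has the same utilities as the balanced game with trade size $R$:
\[
u_i(s)=s_i\,\E x_i(R)=s_iL_i\int_{s_i}^\infty H(Q(p))\,dp .
\]
\end{theorem}

\begin{proof}
Order the pools so that $s_1\leq\dots\leq s_n$. Lemma \ref{lem:follow} with $r=s_i$ gives
\[
(L_1+\dots+L_i)\|y_i\|_N+\sum_{j>i}L_j\|y_j\|_N=\|Z^{Q(s_i)}\|_N,\qquad i=1,\ldots,n.
\]
This system is triangular with positive diagonal. So the limits of $\E\|y_i\|_N/N$ exist and form the unique solution of the system with right-hand sides $V(Q(s_i))$. On the other hand, $w(r)=\int_r^\infty H(Q(p))\,dp$ satisfies
\begin{equation}\label{eq:w}
\sum_jL_j\,w(\max(r,s_j))=\int_r^\infty H(Q(p))\,Q'(p)\,dp=V(Q(r)).
\end{equation}
Hence the limits are the numbers $w(s_i)$. By \eqref{eq:x}, $L_iw(s_i)=\E x_i(R)$.
\end{proof}

It follows that the volumes of the pools sum to $m$. Since $x_i(R)\leq R$, the utilities are also continuous.

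For a fixed trade size $T=t$, we have
\begin{equation}\label{eq:fixed}
V(q)=\frac{2(jt-q)}{j(j+1)}\qquad\text{for }(j-1)t\leq2q\leq jt,\quad j=1,2,\ldots
\end{equation}
To check this, place the mass $(j-l)/(j(j+1))$ at $-q+lt$ and again at $q-lt$, for $l=0,\ldots,j-1$. On $[-q,q]$ the two families have the potentials $(jt-q\mp y)/(j(j+1))$, whose sum is constant. In Example \ref{ex}, equation \eqref{eq:w} now gives pool 2 the volume $\frac23V(t)=\frac29t$. So the pool that receives nothing in the balanced game collects $6/13$ of all fees.

\section{Fee Game with Imbalances}
If pool $i$ has the highest fee, possibly together with others, then \eqref{eq:w} gives
\begin{equation}\label{eq:top}
u_i=a_is_iV(q)=\frac{a_i}{L_{-i}}(q+b_i)V(q),\qquad\text{where }q=Q(s_i)=L_{-i}s_i-b_i .
\end{equation}
For arbitrary fees, $w$ is nonincreasing, so \eqref{eq:w} still gives $Lw(s_i)\geq V(Q(s_i))\geq V(L_{-i}s_i)$. Together with \eqref{eq:bounds}, this proves the following.

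\begin{observation}\label{obs:guarantee}
Whatever the other pools charge, $u_i\geq\big(1-\varepsilon(L_{-i}s_i)\big)g_i$, where
\[
g_i=\frac{a_i\sigma^2}{2L_{-i}}\qquad\text{and}\qquad\varepsilon(q)=\frac1{\sigma^2}\,\E\frac{T^3}{2q+T}\longrightarrow0\quad(q\to\infty).
\]
\end{observation}

The number $g_i$ has a simple meaning. At the price $y_i$, the pool has sold $L_iy_i$ tokens at an average price of $y_i/2$, so its impermanent loss is $L_iy_i^2/2$. The differences between the prices are bounded, and hence $y_i=X/L+O(1)$. The expected impermanent loss per trade therefore tends to
\[
\ell_i=\frac{a_i\sigma^2}{2L},\qquad\text{and}\qquad g_i=\frac{\ell_i}{1-a_i}.
\]

We now ask when the equilibrium of \cite{FW} withstands this option. Consider first the balanced game with a fixed size $t$ and no cap. Every pool is used in equilibrium, since a small positive fee earns a positive amount. By \eqref{eq:x}, the utility $s_ix_i(t)$ is log-concave on the interval where it is positive. So by \eqref{eq:affine}, the equilibrium conditions are $2L_{-i}s_i=t+b_i$. (For pool 1 of Example \ref{ex}, this gives the best response of $0.2\%$ found in \cite{FW}.) The conditions can be written as $(2-a_i)Ls_i=t+\sum_jL_js_j$, and their unique solution is
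\begin{equation}\label{eq:star}
s_i^*=\frac{p^*}{2-a_i},\qquad p^*=t\Big/\sum_jL_j\frac{1-a_j}{2-a_j}.
\end{equation}

\begin{theorem}\label{thm:fixed}
Let $T=t$ be fixed and $S=\infty$. The fees $s^*$ give the same utilities with and without imbalances. They are an equilibrium of the game with imbalances if and only if
\[
\sum_{j\neq i}L_js_j^*\geq(\sqrt2-1)\,t\qquad\text{for all }i.
\]
This holds whenever $\max_ia_i\leq2\sqrt2-2$. For $n=2$, it holds if and only if $\max_ia_i\leq(2+3\sqrt2)/7$.
\end{theorem}

\begin{proof}
By \eqref{eq:fixed}, $R\geq t/2$. If pool $k$ has the highest fee in $s^*$, then $Q(s_k^*)=(t-b_k)/2<t/2$. So \eqref{eq:affine} holds on the whole range of $R$. As $\E R=t$, both games give pool $i$ the utility
\[
u_i(s^*)=\frac{a_i}{L_{-i}}\cdot\frac{(t+b_i)^2}{4}.
\]
Put $\beta=\sqrt2-1$. If $b_i<\beta t$, then $u_i(s^*)<g_i$, and pool $i$ gains by charging a high fee.

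Suppose that $b_i\geq\beta t$, and let pool $i$ deviate to $s_i$. If $Q(s_i)\leq t/2$ after the deviation, then $x_i$ is concave on the range of $R$. By Jensen's inequality, the deviation earns at most $s_ix_i(t)\leq u_i(s^*)$. If $Q(s_i)>t/2$, then $s_i>s_k^*$ and \eqref{eq:top} applies. On the $j$-th interval of \eqref{eq:fixed},
\[
(q+b_i)V(q)\leq\frac{(jt+b_i)^2}{2j(j+1)}\leq\frac{(t+b_i)^2}{4}\cdot\frac{(j+\beta)^2}{j(j+1)}\leq\frac{(t+b_i)^2}{4}.
\]
The second step uses that $(jt+b)/(t+b)$ is nonincreasing in $b$, and the third uses $2\beta+\beta^2=1$. So no deviation is profitable.

By \eqref{eq:star}, $b_i\geq L_{-i}p^*/2$, and thus $t+b_i=2L_{-i}s_i^*\leq4b_i/(2-a_i)$. Hence $b_i/t\geq(2-a_i)/(2+a_i)$, which is at least $\beta$ for $a_i\leq2\beta$. For two pools, \eqref{eq:star} gives $b_i/t=(2-a_i)/(3a_i)$, which yields the stated threshold.
\end{proof}

For random sizes, \cite{FW} inserts the average size into the equilibrium for a fixed size. For equal pools, we can say when this gives the right answer.

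\begin{theorem}\label{thm:equal}
Let all pools have the same depth and let $S=\infty$. The only common fee that can be an equilibrium is $nm/((n-1)L)$. It is an equilibrium if and only if
\begin{equation}\label{eq:criterion}
V(q)\leq\frac{m^2}{m+q}\qquad\text{for all }q\geq0 .
\end{equation}
This condition holds if $G(x)\leq me^{-x/m}$ for all $x\geq0$, and it fails if $\sigma^2>2m^2$.
\end{theorem}

\begin{proof}
The common fee $0$ is not an equilibrium. Let the others charge $s>0$, and put $q=L_{-i}(s_i-s)$, so that $s_i=(q+b_i)/L_{-i}$. For $q\geq0$, the volume of pool $i$ is $a_iV(q)=a_i(m-q)+o(q)$. For $q<0$, the others have the highest fee, so its volume is
\[
m-(1-a_i)V\big(L_i(s-s_i)\big)\leq a_i(m-q),
\]
with equality up to $o(|q|)$. The derivative of $u_i$ at $q=0$ is therefore a positive multiple of $m-b_i$. So an equilibrium requires $b_i=m$, which is the stated fee. At this fee, undercutting does not pay because $(m+q)(m-q)\leq m^2$. By \eqref{eq:top}, no increase pays exactly when \eqref{eq:criterion} holds.

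Consider the probability measure with atoms $m/(2(m+q))$ at $\pm q$ and density $1/(2(m+q))$ in between. For the kernel $me^{-|x|/m}$, direct integration shows that its potential on $[-q,q]$ is $m^2/(m+q)$. If $G$ lies below this kernel, Lemma \ref{lem:V}(a) gives \eqref{eq:criterion}. Conversely, $qV(q)\to\sigma^2/2$ by \eqref{eq:bounds}, so \eqref{eq:criterion} implies $\sigma^2\leq2m^2$.
\end{proof}

The sufficient condition says that $T$ is below the exponential distribution of the same mean in the convex order. It covers constant, uniform and exponential sizes. In these equilibria, the pools together earn $\frac{n}{n-1}\cdot\frac{m^2}{L}$ per trade.

\section{Dispersed Trade Sizes}
We now turn to the other side of the exponential distribution, and return to pools of arbitrary depths.

\begin{definition}
Trade sizes are \emph{dispersed} if $T$ is unbounded and the mean excess $\E[T-x\mid T>x]$ is nondecreasing and not constant on $[0,\infty)$.
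\end{definition}

This is the class of distributions with increasing mean residual life, with the exponentials removed. Subject to finite variance, it contains the Lomax distributions, the gamma and Weibull distributions of shape less than $1$, and all proper mixtures of exponentials. The results below follow from one inequality between the volume $V$ and its slope.

\begin{lemma}\label{lem:key}
If trade sizes are dispersed, then $1/V$ is concave and
\[
V(q)^2<\frac{\sigma^2}{2}H(q)\qquad\text{for all }q\geq0 .
\]
\end{lemma}

\begin{proof}
We use the following facts about orthogonal polynomials on the unit circle \cite[Sections 1.5, 2.2 and 3.1]{Si}. Let $\mu$ be a probability measure on the circle with infinite support and real moments $\gamma_0=1,\gamma_1,\ldots$. Define power series $f_k$ and numbers $\alpha_k=f_k(0)$ by the Schur algorithm
\begin{equation}\label{eq:schur}
\sum_{k\geq0}\gamma_kz^k=\frac1{1-zf_0(z)},\qquad f_{k+1}(z)=\frac{f_k(z)-\alpha_k}{z\,(1-\alpha_kf_k(z))}.
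\end{equation}
By Geronimus' theorem, the $\alpha_k\in(-1,1)$ are the Verblunsky coefficients of $\mu$. By the Szeg\H{o} recursion, the monic orthogonal polynomial of degree $j$ has the value $\prod_{l<j}(1-\alpha_l)$ at $1$ and the squared norm $\prod_{l<j}(1-\alpha_l^2)$. The formula for the Christoffel function then reads
\begin{equation}\label{eq:christoffel}
\Big(\min\Big\{\int|P|^2d\mu:\ \deg P\leq k,\ P(1)=1\Big\}\Big)^{-1}=\sum_{j=0}^k\prod_{l<j}\frac{1-\alpha_l}{1+\alpha_l},
\end{equation}
and the minimum is attained by a real polynomial.

\emph{Discretization.} Fix $\delta>0$ and let $\gamma_k=G(k\delta)/m$. This sequence is positive definite by \eqref{eq:energy}, and it is summable. So it is the moment sequence of a probability measure $\mu$ with a density. Let $V_k$ be the least energy of a signed measure of mass $1$ on $\{0,\delta,\ldots,k\delta\}$. Reading the masses as coefficients of a polynomial, we see that \eqref{eq:christoffel} equals $m/V_k$. Since $G$ is $1$-Lipschitz, translating the probability measure of Lemma \ref{lem:V}(a) and rounding it to the grid gives
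\[
V(k\delta/2)\leq V_k\leq V(k\delta/2)+\delta .
\]
Let $C_\delta$ be the piecewise linear function with $C_\delta(k\delta/2)=1/V_k$. Then $C_\delta\to C:=1/V$ pointwise as $\delta\to0$. By \eqref{eq:christoffel}, the slope of $C_\delta$ is positive and is multiplied by $(1-\alpha_k)/(1+\alpha_k)$ at the point $k\delta/2$.

\emph{Concavity.} Let $\lambda(x)=\Prob(T>x)/G(x)$ be the reciprocal of the mean excess. It is nonincreasing, so the ratios
\[
\rho_k=\frac{\gamma_{k+1}}{\gamma_k}=\exp\Big(-\int_{k\delta}^{(k+1)\delta}\lambda(x)\,dx\Big)
\]
are nondecreasing. Write $f_0=\sum_kc_kz^k$. Then \eqref{eq:schur} says that $\gamma_{k+1}=\sum_{j=0}^kc_{k-j}\gamma_j$. Subtracting $\rho_k$ times the same identity for $\gamma_k$, we get $c_0=\gamma_1$ and
\begin{equation}\label{eq:kaluza}
c_k=\sum_{j=0}^{k-1}c_{k-1-j}\,\gamma_j\,(\rho_k-\rho_j)\qquad(k\geq1).
\end{equation}
By induction, all $c_k$ are nonnegative, as in \cite{Ka}. The Schur algorithm preserves nonnegativity of the coefficients, because
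\[
f_{k+1}=\frac{f_k-\alpha_k}{z}\sum_{j\geq0}\frac{\alpha_k^j\,(f_k-\alpha_k)^j}{(1-\alpha_k^2)^{j+1}} .
\]
Hence all $\alpha_k$ are nonnegative. So $C_\delta$ is concave, and therefore $C$ is concave. By \eqref{eq:bounds}, $C(q)/q\to2/\sigma^2$. Thus all slopes of $C$ are at least $2/\sigma^2$. As $C'(q+)=H(q)/V(q)^2$, it only remains to exclude equality.

\emph{Strictness.} The term $j=0$ in the last display shows that the coefficient of $z^l$ in $f_{k+1}$ is at least that of $z^{l+1}$ in $f_k$, divided by $1-\alpha_k^2$. Since $1-\alpha_0^2\leq2(1-\gamma_1)\leq2\delta/m$, it follows that
\begin{equation}\label{eq:alpha}
\alpha_k\geq\frac{m\,c_k}{2\delta}\qquad(k\geq1).
\end{equation}
As $\lambda$ is right-continuous and not constant, there is an $x_0>0$ such that $\lambda(x)>\lambda(x')$ whenever $x<x_0<x'$. Let $\eta=x_0/4$, and for $h=0,1,\ldots$ put
\[
J_h=\big[x_0+(h-\tfrac12)\eta,\ x_0+(h+\tfrac12)\eta\big),\qquad M_h=\sum_{k\delta\in J_h}c_k .
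\]
We claim that there are constants $\kappa_h>0$ with $M_h\geq\kappa_h\delta$ for all small $\delta$.

For $h=0$, the term $j=k-1$ of \eqref{eq:kaluza} gives $c_k\geq\gamma_1\gamma_{k-1}(\rho_k-\rho_{k-1})$. The factors $\gamma_1\gamma_{k-1}$ are bounded away from $0$ for $k\delta\in J_0$. The differences telescope to at least a constant times $\delta$, because $x_0$ is interior to $J_0$.

For the inductive step, let $k\delta\in J_{h+1}$ and keep the terms of \eqref{eq:kaluza} with $(k-1-j)\delta\in J_h$. They have $(j+1)\delta<x_0/2$, while $k\delta\geq x_0+\eta/2$. So $\gamma_j(\rho_k-\rho_j)\geq\kappa\delta$ for a constant $\kappa>0$, and $c_k\geq\kappa\delta M_h$. There are at least $\eta/\delta-1$ such indices $k$, which proves the claim.

Now fix $q$ and choose $h$ with $\min J_h>2(q+1)$. We have $(1-\alpha)/(1+\alpha)\leq e^{-2\alpha}$ for $\alpha\in[0,1)$. So by \eqref{eq:alpha}, the slope of $C_\delta$ is multiplied by at most $e^{-m\kappa_h}$ across the interval $\frac12J_h$. Letting $\delta\to0$, we obtain for all large $q'$
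\[
C'(q+)\geq C(q+1)-C(q)\geq e^{m\kappa_h}\big(C(q'+1)-C(q')\big)>\frac{2}{\sigma^2}.\qedhere
\]
\end{proof}

In a mixed equilibrium, the pools draw their fees independently before trading starts.

\begin{theorem}\label{thm:main}
Let trade sizes be dispersed, and consider $n\geq2$ pools of any depths.
\begin{enumerate}
\item[(a)] For every finite $S$, a mixed equilibrium exists. In every mixed equilibrium, each pool $i$ earns at least $(1-\varepsilon(L_{-i}S))g_i$, and some pool $i$ earns less than $g_i$.
\item[(b)] There is a finite $S_0$, depending on the depths and the distribution of $T$, such that no pure equilibrium exists for $S_0\leq S\leq\infty$.
\item[(c)] If the depths are equal, a symmetric mixed equilibrium exists for every finite $S$. As $S\to\infty$, the total fee revenue per trade in any such equilibrium tends to
\[
\frac{n}{n-1}\cdot\frac{\sigma^2}{2L}=\frac n{n-1}\sum_i\ell_i .
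\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A game with compact intervals as strategy sets and continuous utilities has a mixed equilibrium \cite{Gl}. If the game is symmetric, it has a symmetric one \cite{BD}. The lower bound is Observation \ref{obs:guarantee} with $s_i=S$.

Let $\bar s$ be the largest point in the supports of the equilibrium strategies, and let it belong to the support of pool $i$. By continuity, $\bar s$ is a best response. It is positive, since every positive fee earns a positive amount. Let $D(s)$ be the expected volume of pool $i$ when it charges $s$. Let $q=Q(\bar s)$, which is a random variable determined by the fees of the others. By \eqref{eq:top}, $D(\bar s)=a_i\E V(q)$.

Lowering $s_i$ from $\bar s$ does not decrease $x_i(t)$ for any $t$. For $t>q$, it initially increases $x_i(t)$ at the rate $a_iL_{-i}$, by \eqref{eq:affine}. So Theorem \ref{thm:reduction} and Fatou's lemma give
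\[
\liminf_{h\downarrow0}\frac{D(\bar s-h)-D(\bar s)}{h}\geq a_iL_{-i}\,\E H(q).
\]
Since $(\bar s-h)D(\bar s-h)\leq\bar sD(\bar s)$, we conclude that $\bar sL_{-i}\E H(q)\leq\E V(q)$. By Lemma \ref{lem:key}, the equilibrium utility of pool $i$ satisfies
\[
a_i\bar s\,\E V(q)\leq\frac{a_i}{L_{-i}}\cdot\frac{(\E V(q))^2}{\E H(q)}\leq\frac{a_i}{L_{-i}}\cdot\frac{\E[V(q)^2]}{\E H(q)}<g_i .
\]

(b) The same argument applies to a pure equilibrium with $S=\infty$. There it contradicts Observation \ref{obs:guarantee}, so no such equilibrium exists.

Suppose there are pure equilibria for a sequence of finite caps $S\to\infty$. Pass to a subsequence along which every fee converges in $[0,\infty]$, and let $F$ be the set of pools with a finite limit. A pool that matches the lowest fee receives a volume of at least $a_im$. If $F$ is empty, all equilibrium utilities therefore tend to infinity, contrary to (a).

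So $F$ is not empty. For each trade size, the pools outside $F$ are eventually unused in \eqref{eq:x}. This remains true if one pool in $F$ deviates to a fixed fee. By dominated convergence in Theorem \ref{thm:reduction}, the limiting fees form a pure equilibrium for the pools in $F$ alone, with $S=\infty$. We have just excluded this for $|F|\geq2$. For $|F|=1$ it is also impossible, as a single pool earns $ms_i$.

(c) In a symmetric equilibrium all pools earn the same amount. By (a), this amount tends to $g_i=\sigma^2/(2(n-1)L)$.
\end{proof}

Informally, the most expensive pool cannot be content. If it does not gain from lowering its fee slightly, then it earns less than a very high fee would bring. The next example shows that this is due to the imbalances, and that ignoring them can misstate revenue by an arbitrary factor.

\begin{example}
Take $n$ equal pools and $\Prob(T>x)=(1+x/((\tau-1)m))^{-\tau}$ with $\tau>2$.
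\end{example}

Here $G(q)=m(1+q/((\tau-1)m))^{1-\tau}\leq m^2/(m+q)$ by Bernoulli's inequality. The first paragraph of the proof of Theorem \ref{thm:equal}, with $G$ in place of $V$, shows that the balanced game has a pure equilibrium with total revenue $\frac n{n-1}\cdot\frac{m^2}L$. With imbalances and a large cap, no pure equilibrium exists. The limiting revenue in the symmetric mixed equilibria is higher by the factor $\sigma^2/(2m^2)=(\tau-1)/(\tau-2)$, which is unbounded as $\tau\downarrow2$.

\section{Many Pools}
The factor $n/(n-1)$ suggests that competition among many pools leaves just enough fees to cover the impermanent loss. We prove this without any symmetry, provided that the cap does not grow too quickly.

\begin{theorem}\label{thm:many}
Fix dispersed trade sizes and the total depth $L$. Consider a sequence of markets with finite caps $S\to\infty$ in which the largest share $a=\max_ia_i$ satisfies $a\log S\to0$. For any choice of mixed equilibria, the total fee revenue per trade tends to $\sigma^2/(2L)=\sum_i\ell_i$.
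\end{theorem}

\begin{proof}
Rescaling the fees, we may assume $L=1$. The lower bound follows from Theorem \ref{thm:main}(a). The same theorem provides a pool $j$ that earns less than $g_j$. Since it has no profitable deviation,
\begin{equation}\label{eq:deviate}
s\,\E\int_s^\infty H(Q(p))\,dp\leq\frac{\sigma^2}{2(1-a)}\qquad\text{for all }s\in[0,S],
\end{equation}
where $Q$ is formed with $s_j=s$ and the equilibrium fees of the others. We show that, outside a rare event, pool $j$ can nearly match the revenue per unit of depth of any pool. Throughout, we take $a$ small and $S$ large enough.

Let $K=2\sigma$, and let $B$ be the random total depth of the pools whose equilibrium fee is below $2K$. If $j$ deviates to $K$, then $Q(p)\leq2K(B+a)$ for $p\leq2K$. So \eqref{eq:deviate} gives $\E H(2K(B+a))\leq\sigma^2/K^2=1/4$. Choose a constant $c>0$ with $H(6Kc)\geq1/2$. Then $\Prob(B+a\leq3c)\leq1/2$, and hence $\E B\geq c$. The variable $B$ is a sum of independent terms with values in $[0,a_i]$, and $\sum_ia_i^2\leq a$. By Hoeffding's inequality,
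\[
\Prob(B<c/2)\leq e^{-c^2/(2a)} .
\]
Total revenue never exceeds $mS$. As $a\log S\to0$, the event $B<c/2$ contributes $o(1)$.

Now fix $\theta\in(0,1)$ and consider any pool $i$, possibly $i=j$. Let $Q_0$ be the part of $Q$ that comes from the pools other than $i$ and $j$. Let $\mathcal E_i$ be the event that, among these pools, those with fees below $2K$ have total depth at least $c/4$. It contains the event $B\geq c/2$. On $\mathcal E_i$, we have $Q_0(p)\geq cp/8$ for $p\geq4K$. Whatever $i$ and $j$ charge, convexity of $Q_0$ and $Q_0(0)=0$ give
\[
Q(\theta p)\leq\theta Q_0(p)+2ap .
\]
If $(1-\theta)Q_0(p)\geq2ap$, then $Q(\theta p)\leq Q_0(p)$. Otherwise, on $\mathcal E_i$ we must have $p<4K$, so $Q(\theta p)\leq8aK/(1-\theta)$ and $H(Q(\theta p))\geq\theta$. In both cases $H(Q(\theta p))\geq\theta H(Q_0(p))$ on $\mathcal E_i$, and the required smallness of $a$ does not depend on $i$ or $p$. Applying \eqref{eq:deviate} to the fee $\theta s$ and substituting $\theta p$ for $p$, we obtain
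\[
s\,\E\Big[\mathbf 1_{\mathcal E_i}\int_s^\infty H(Q_0(p))\,dp\Big]\leq\frac{\sigma^2}{2\theta^3(1-a)}\qquad\text{for all }s\in[0,S].
\]
The equilibrium fee of pool $i$ is independent of $Q_0$ and $\mathcal E_i$, and $Q\geq Q_0$. So by Theorem \ref{thm:reduction}, the expected revenue of pool $i$ on $\mathcal E_i$ is at most $a_i$ times the right-hand side. Summing over $i$, the limit superior of the total revenue is at most $\sigma^2/(2\theta^3)$. It remains to let $\theta\uparrow1$.
\end{proof}

\section{Conclusion}
In the linear model, price imbalances change the fee game in one way only: they replace the trade size by an effective size with the same mean and infinite variance. For a fixed trade size and no dominant pool, this leaves the equilibrium of \cite{FW} intact. For dispersed sizes and large caps, it rules out pure equilibria, and the revenue of equal pools in symmetric equilibrium is governed by the second moment of the trade size instead of its mean.

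Some cases remain open. We have not determined the revenue of every pool in a small market with unequal depths, nor settled the existence of asymmetric pure equilibria for distributions such as the lognormal. Our results also rely on linear price impact, independent orders and the absence of an outside market. Arbitrage against an outside price would act on the imbalances between trades, and it would be interesting to know whether an effective trade size still exists in that setting.

\end{document}
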